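# Learning General Latent-Variable Graphical Models Is Doubly Exponential in Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference on a junction tree takes time exponential in the treewidth. We determine how much more it costs to *learn* to perform inference when an arbitrary set of variables is hidden and no rank or identifiability condition is assumed. Consider $n$ variables with at most $q$ values each, on a given graph of treewidth $w$, with total interaction at most $\lambda$ per variable. We give an algorithm that learns the observable distribution to total variation $\varepsilon$ in time
$$\exp\!\big(e^{O(w(\lambda+\log q))}\log^3(n/\varepsilon)\big)$$
and answers arbitrary conditional queries by message passing. We then show that the double exponential is necessary, unconditionally for statistical query algorithms, and for all algorithms if noisy parity is subexponentially hard. Quasi-polynomial learning therefore extends to treewidth of order $\log\log n$ and no further, although inference stays polynomial up to treewidth of order $\log n$. The algorithm also handles continuous variables with analytic potentials.

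## 1 Introduction

Hidden variables let a small graphical model express complicated dependencies, and a junction tree makes inference in such a model efficient. It is natural to hope that the same junction tree makes learning efficient.

Two families of methods pursue this hope. The EM algorithm applies to every graph but may stop at a poor local optimum. Spectral methods have finite-sample guarantees but require well-conditioned moment matrices. Wang and Gordon (2020) proposed *predictive belief propagation* as a consistent method for general graphs. Each of their messages predicts a *core group* of observable variables. The cost is exponential in the size of this group, which may contain every observable variable below a separator. Their work thus leaves open how expensive the general problem is.

Some restriction on the parameters is needed, because a four-state hidden Markov model with deterministic transitions can encode noisy parity (Mossel and Roch 2006). We impose only a bound on the total interaction at each variable, as is standard for fully observed models (Klivans and Meka 2017). The degrees, external fields and hidden set are arbitrary, and moment matrices may be singular.

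Our contributions are as follows.

(1) We prove that small core groups always exist if their members are previously learned messages. For fixed $w$ and $\lambda$, polylogarithmically many messages suffice (Section 3).

(2) We derive a learning and inference algorithm for every graph. It is quasi-polynomial for fixed $\lambda,q$ and $w=O(\log\log n)$ (Section 4).

(3) We extend the algorithm to continuous variables with analytic potentials (Section 5).

(4) We prove a matching lower bound. Under the noisy parity assumption, the optimal time $\mathcal T$ for binary models satisfies $\log\log\mathcal T=\Theta(\lambda w)$ when $\lambda w$ ranges from order $\log\log n$ to $\log n$ (Section 6).

Complete proofs are in the Appendix.

### 1.1 Related Work

The closest positive results are spectral algorithms for nonsingular latent trees and junction trees (Mossel and Roch 2006; Hsu, Kakade and Zhang 2012; Parikh et al. 2012). Other guarantees cover two-state trees (Cryan, Goldberg and Goldberg 2001; Choo et al. 2023), locally tree-like models with correlation decay (Anandkumar and Valluvan 2013), ferromagnets with small Markov blankets (Bresler et al. 2019), and high-temperature models in transportation distance (Moitra, Mossel and Sandon 2021). Mossel (2016) and Ren et al. (2026) learn particular hierarchical models layer by layer. Liu and Moitra (2025) remove rank conditions for sequences by using conditional queries. Our algorithm uses only independent samples and covers all models of given treewidth and interaction strength.

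Earlier hardness results use deterministic transitions (Mossel and Roch 2006), general circuits (Bogdanov, Mossel and Vadhan 2008), or a parity whose length is the degree of a hidden unit (Bresler et al. 2019). Ours embeds a parity of length *exponential* in the treewidth, with bounded degrees and interactions.

Several ingredients are borrowed. Merging configurations that make the same predictions is the causal-state construction (Shalizi and Crutchfield 2001). Our expansion is a tree version of the Efron–Stein decomposition, used as in low-degree learning (Linial, Mansour and Nisan 1993). The shrinking scale in Appendix A.2 is the device familiar from Cauchy–Kovalevskaya arguments. The lower bound uses restoring circuits (von Neumann 1956; Pippenger 1985) and the linearity that lets noisy parity tolerate affine dependence on its secret (Applebaum et al. 2009).

## 2 Formulation of the Learning Problem

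Let $Z_1,\dots,Z_n$ take at most $q$ values each, with
$$P(z)\propto\exp\Big(\sum_F\psi_F(z_F)\Big),$$
where $F$ ranges over cliques of a graph $G$ of treewidth $w$ and each $\psi_F$ is real-valued. We take $n,q\ge2$ and $w\ge1$.

Write $\operatorname{osc}_i\psi$ for the largest change in $\psi$ caused by changing coordinate $i$ alone. The model has **strength** at most $\lambda$ if
$$\sum_{F\ni i,\ |F|\ge2}\operatorname{osc}_i\psi_F\le\lambda\qquad\text{for every }i.$$
For an Ising model this says $2\sum_j|J_{ij}|\le\lambda$. For a Bayesian network, $G$ is the moral graph and the $\psi_F$ are logarithms of the conditional probability tables.

Let $X=Z_{\mathscr O}$ be the observable variables.

**Input:** $G$, $\mathscr O$, $\lambda$, $q$, an accuracy $\varepsilon\in(0,1/2)$, and independent samples of $X$.

**Output:** a distribution $\widehat Q$ on $X$, within total variation $\varepsilon$ of the truth, whose conditional probabilities we can compute.

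Such an output answers every inference query. For each evidence set $\mathcal E\subseteq\mathscr O$ and query $i\in\mathscr O$, the triangle inequality gives
$$\mathbb E_{x_{\mathcal E}\sim P}\ d_{TV}\big(P(X_i\mid x_{\mathcal E}),\widehat Q(X_i\mid x_{\mathcal E})\big)\le2\varepsilon. \tag{1}$$
We call the left side the *average error* of the query.

## 3 Core Groups of Predictive Messages

### 3.1 Preliminaries

**Junction trees.** A tree decomposition of width at most $2w+1$ can be found in time $2^{O(w)}n$ (Korhonen 2021). One of width $w'$ can be converted in polynomial time into a binary one of width at most $3w'+2$ and depth $O(\log n)$ (Bodlaender and Hagerup 1998). We therefore fix a rooted junction tree with at most two children per node, bags $B_u$ of size at most $b=6w+6$, and height at most $D$, where $1\le D=O(\log n)$.

Let $S_u$ be the separator above $u$, which is empty at the root. Let $I_u$ consist of the variables in the subtree of $u$ that are not in $S_u$. Write $X_u$ for the observable variables in $I_u$, and $O_u$ for those in $B_u\setminus S_u$. The index $c$ always ranges over the children of the node under discussion. Thus $X_u=(O_u,(X_c)_c)$, with disjoint components. We write $P_u$ for the law of $X_u$.

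**Constants.** We fix
$$\kappa=e^{3\lambda b},\qquad \gamma=\frac1{12\kappa^3D},\qquad \eta=(640\kappa^{13})^{-2D}.$$

### 3.2 Difficulty Facing Core Groups of Observable Variables

Small groups of observable variables may reveal nothing about a separator. On a tree, the root can be recoverable from the leaves and yet be uncorrelated with every polynomial in them of degree up to a fixed power of $n$ (Koehler and Mossel 2022). Useful features must then be built from other features.

Building them greedily raises a second difficulty. A feature of $X_u$ may be independent of everything nearby and matter only farther up the tree. A learner working from the leaves has no reason to retain it.

### 3.3 The Central Idea

We show that such a feature can be recovered later. Suppose discrete messages explain all dependence inside a subtree. At every node, take the part of the true message that the discrete message misses and multiply it by $e^\gamma$. Bounded strength leaves room to do this without losing positivity. The distribution inside the subtree does not change, so the amplified messages remain bounded. A component that is missed at $j$ nodes has been multiplied by $e^{\gamma j}$, and hence its original size was of order $e^{-\gamma j}$.

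The argument also works when the discrete messages are approximate, and their error does not appear in the conclusion. This prevents errors from compounding between stages of learning.

### 3.4 Definition of Message Systems and Windows

**Definition 1.** A **message system** at $v$ assigns to each node $u$ in the subtree of $v$ a map $\phi_u$. These maps define, from the leaves upward,
$$y_u=(o_u,(m_c)_c),\qquad m_u=\phi_u(y_u).$$
The top message $m_v$ is constant, and message alphabets contain only attained values. The **fit** at $u$ is
$$Q_u(x_u)=P(y_u)\prod_{u'\text{ strictly below }u}P(y_{u'}\mid m_{u'}).$$
Its **error** is $r_u=\|R_u-1\|_{L^2(Q_u)}$, where $R_u=P_u/Q_u$.

The fit is a probability distribution, sampled from the top down. Under it, each $y_{u'}$ has its true marginal law.

**Definition 2.** A **window** at $v$ is either the empty set or a connected set $T$ of nodes in the subtree of $v$ that contains $v$. Its **core group** is $y_T=(y_u)_{u\in T}$. We set
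$$Q_T(x_v)=P(y_T)\prod_{u\notin T}P(y_u\mid m_u),$$
where the product runs over the subtree of $v$. Let $\partial T$ be the set of nodes of $T$ that have no child in $T$.

### 3.5 Relationship between Windows and the True Distribution

**Theorem 1.** *Suppose a message system at $v$ has $r_u\le\eta$ for every $u$ strictly below $v$. Then for every integer $j\ge0$,*
$$\Big\|P_v-\sum_{|T|\le j}\ \sum_{J\subseteq\partial T}(-1)^{|J|}Q_{T\setminus J}\Big\|_1\le10\kappa^6e^{-\gamma j}. \tag{2}$$

The proof is in Appendices A.1 and A.2. There are at most $4^j$ windows of size at most $j$, so the sum has at most $8^j$ terms. Each term can be estimated by counting.

## 4 Main Algorithm

The learner alternates between two operations. Theorem 1 turns accurate messages below $v$ into an accurate distribution at $v$. Clustering turns that distribution into accurate messages for the whole subtree.

### 4.1 The Learning Algorithm

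Every estimate below uses fresh samples.

**Step 1. Model Construction.** Build the junction tree of Section 3.1. Define $\rho$ by
$$(5\kappa^5)^{D+1}2^{D+2}\sqrt\rho=\min(\eta,\varepsilon/2),$$
and put
$$M=\big\lfloor(3/\rho)^{q^b}\big\rfloor+1,\qquad V=q^bM^2,\qquad \tau=\frac{\rho^2}{48\kappa^3V},\qquad j=\Big\lceil\frac1\gamma\log\frac{20\kappa^6}{\tau^2}\Big\rceil.$$
Each $m_u$ will have at most $M$ values, and each $y_u$ at most $V$ values. Perform Steps 2 and 3 at each node $v$, children before parents.

**Step 2. Window Estimation.** Join the message systems already built at the children of $v$. Evaluate the sum in (2) with empirical frequencies in place of probabilities. Store the resulting function $\widehat P_v$.

**Step 3. Message Reconstruction.** Build a new message system at $v$, visiting the nodes $u$ strictly below $v$ from the leaves upward. Write $X_{v\setminus u}$ for the part of $X_v$ outside $X_u$. For values $a,a'$ of $y_u$, let
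$$\Delta(a,a')=\|P(X_{v\setminus u}\mid y_u=a)-P(X_{v\setminus u}\mid y_u=a')\|_1.$$

1. Estimate each $P(y_u=a)$ to within $\rho/V$. Call $a$ *heavy* if its estimate is at least $2\rho/V$.
2. Use $\widehat P_v$ and $\widehat P_u$ to estimate $\Delta$ to within $\rho$ on heavy pairs, as described in Appendix A.3.
3. Choose a maximal set of heavy *centers* with pairwise estimated distances above $2\rho$. Let $\phi_u$ fix each center and send every other heavy value to a center at estimated distance at most $2\rho$. Send all remaining values to one extra symbol.

**Step 4. Table Estimation.** For the message system built at the root, estimate the tables $P(y_u\mid m_u)$.

**Output:** $\widehat Q(x)=\prod_u\widehat P(y_u\mid m_u)$.

### 4.2 The Inference Algorithm

Given values for any set of observable variables, compute from the leaves upward
$$\mu_u(m)=\sum_{y_u:\ \phi_u(y_u)=m}\widehat P(y_u\mid m)\,\mathbf 1\{o_u\text{ agrees with the values}\}\prod_c\mu_c(m_c).$$
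The result at the root is the $\widehat Q$-probability of those values. A conditional query is a ratio of two such results.

**Theorem 2.** *For every model of treewidth $w$ and strength at most $\lambda$, and every hidden set, the learning algorithm outputs $\widehat Q$ within total variation $\varepsilon$ with probability at least $0.99$. Its number of samples, its running time, and the time per query are at most*
$$\exp\!\big(e^{O(w(\lambda+\log q))}\log^3(n/\varepsilon)\big).$$

## 5 Extending to the Continuous Domain

Theorem 1 does not depend on the number of hidden states. That number enters only through the number of centers in Step 3, which smoothness can also control.

**Theorem 3.** *Let the variables lie in $[-1,1]$, with density proportional to $\exp(\sum_F\psi_F)$. Suppose each $\psi_F$ extends holomorphically to the closed polydisc of radius $2$, and that $\sum_{F\ni i}\sup|\psi_F|\le\lambda/2$ there for every $i$. For fixed $w$ and $\lambda$, the observable density can be learned to total variation $\varepsilon$, with probability at least $0.99$, in time $\exp\big(O(\log^{O(w)}(n/\varepsilon))\big)$.*

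Functions in a Gaussian reproducing-kernel Hilbert space extend in this way, with a bound proportional to their norm. The proof is in Appendix A.4.

## 6 Lower Bounds

We give two lower bounds, one for the dependence on $\lambda w$ and one for the dependence on $n$.

### 6.1 The Double Exponential Is Necessary

In *noisy parity* of dimension $N$, there is a secret $s\in\{0,1\}^N$. An example consists of a uniform $x\in\{\pm1\}^N$ and the label $\chi_s(x)=\prod_ix_i^{s_i}$, flipped with probability $1/8$. The task is to find $s$. The best known running time is $2^{O(N/\log N)}$ (Blum, Kalai and Wasserman 2003).

A statistical query (SQ) algorithm sees only expectations of bounded functions of an example, up to a tolerance. Learning a class containing $d$ distinct parities to error $0.1$ requires $d^{\Omega(1)}$ such queries or tolerance $d^{-\Omega(1)}$ (Blum et al. 1994).

**Theorem 4.** *There are absolute constants $C_0,W_0$ with the following property. Let $t\ge1$ be an integer, let $W\ge W_0$ be odd, and put $N=2^{tW}$. There is a graph with at most $N^3$ vertices, degree at most $C_0$ and treewidth below $3W$, together with binary models $(P_s)_{s\in\{0,1\}^N}$ on it of strength at most $C_0t$, such that:*

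1. *One noisy parity example with secret $s$ can be converted into one exact observable sample of $P_s$, without knowing $s$, in expected time $\mathrm{poly}(N)$.*
2. *There is a fixed inference query such that any predictor with average error at most $1/100$ on it reveals $s$, with high probability, after $\mathrm{poly}(N)$ evaluations.*

*In particular, SQ learning requires $2^{\Omega(N)}$ queries or tolerance $2^{-\Omega(N)}$.*

The proof is in Appendix A.5. Exactness in part 1 is essential. The circuit underlying $P_s$ fails with inverse-polynomial probability, and the learner may take far more samples than are needed to see these failures. The reduction must reproduce them too.

For $t=1$ the models can be made pairwise Ising models. Every positive function of finitely many bits is proportional to the marginal of a restricted Boltzmann machine (Bresler et al. 2019). Apply this to each of the finitely many factor types in our construction. Degrees and strength remain bounded, and treewidth grows by at most one.

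**Corollary 5.** *Assume that, for some $\delta>0$, noisy parity requires nonuniform time $2^{N^\delta}$ for all large $N$. There is a constant $C$ such that, whenever $\lambda,w\ge C$ and $C\log\log n\le\lambda w\le\log n$, the optimal time $\mathcal T$ for learning binary models with $\varepsilon=1/200$ satisfies*
$$\log\log\mathcal T=\Theta(\lambda w).$$

*Proof.* Theorem 2 gives the upper bound. For the lower bound, take $t=\lfloor\lambda/C_0\rfloor$ and let $W$ be the largest odd integer at most $w/3$. Then $N=e^{\Omega(\lambda w)}$ and $N^3\le n$. Pad the graph with isolated hidden vertices. By (1) and Theorem 4, $\mathrm{poly}(n)\,\mathcal T\ge2^{N^\delta}$. The polynomial factor is negligible when $C$ is large. ∎

### 6.2 Quasi-Polynomial Time Is Necessary at Treewidth Two

**Proposition 6.** *For binary models of treewidth $2$ and strength $2\log3$, SQ learning with $\varepsilon=1/(200n)$ requires $n^{\Omega(\log n)}$ queries or tolerance $n^{-\Omega(\log n)}$.*

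*Proof.* Take $t=\lfloor\log_2n\rfloor$ blocks of $\lfloor n/(2t)\rfloor$ uniform observable bits, with one secret bit in each block. Set $H_0=1$. Let $H_i$ be $H_{i-1}$ times the secret bit of block $i$, flipped with probability $1/4$. Among the $H_i$, only $H_t$ is observable.

Join $H_{i-1}$ and $H_i$ to each other and to all of block $i$. This graph has treewidth $2$ and does not depend on the secret. The conditional mean of $H_t$ is $2^{-t}\ge1/n$ times one of $n^{\Omega(\log n)}$ parities. By (1), the sign of the learned conditional mean predicts that parity with error at most $1/50$. The SQ bound for parities applies. ∎

## 7 Conclusion

Predictive messages suffice to learn general latent-variable graphical models without rank conditions, provided that core groups are built from learned messages. The cost is doubly exponential in treewidth times interaction strength. Under the noisy parity assumption, no method improves this dependence beyond the constant in the upper exponent.

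The results concern worst-case complexity, and our constants are far from practical. We assume that the graph is given. At fixed treewidth, a gap remains between $\log^2n$ and $\log^3n$ in the exponent.

## Appendix

### A.1 Convex Sets of Messages

Every clique that meets $I_u$ lies in $I_u\cup S_u$. For a configuration $s$ of $S_u$ and a variable $i\in S_u$, define
$$A_u(s)=\sum_{z_{I_u}}\exp\Big(\sum_{F\cap I_u\ne\emptyset}\psi_F(z_{I_u},s)\Big),\qquad \lambda_{u,i}=\sum_{F\ni i,\ F\cap I_u\neq\emptyset}\operatorname{osc}_i\psi_F\le\lambda.$$
The summands of $A_u(s)$, divided by $A_u(s)$, give the law of $Z_{I_u}$ conditional on $Z_{S_u}=s$.

For a function $g$ of $s$, write $|g|=\sup_s|g(s)|$ and $\langle g\rangle=\mathbb E\,g(Z_{S_u})$. Let $\mathcal K_u(\alpha)$ be the convex set of positive $g$ with $\langle g\rangle=1$ such that
$$A_u(s)g(s)\le e^{\alpha\lambda_{u,i}}A_u(s')g(s')$$
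whenever $s,s'$ differ only at $i$. Define the multilinear map
$$\Gamma_o\big((g_c)_c\big)(s)=\frac{\mathbb E\big[\mathbf 1\{O_u=o\}\prod_cg_c(Z_{S_c})\mid Z_{S_u}=s\big]}{P(O_u=o)}.$$

**Lemma 7.** *Let $1\le\alpha\le2$.*

*(a) Members of $\mathcal K_u(\alpha)$ take values in $[1/\kappa,\kappa]$.*

*(b) For every nonempty event $\mathcal A$ determined by $X_u$, the function $f_{\mathcal A}(s)=P(\mathcal A\mid s)/P(\mathcal A)$ lies in $\mathcal K_u(1)$.*

*(c) We have $|\Gamma_o((g_c))|\le\kappa\prod_c|g_c|$. If every $g_c\in\mathcal K_c(\alpha)$, then $\Gamma_o((g_c))$ is a positive multiple of a member of $\mathcal K_u(\alpha)$.*

*(d) If $h\in\mathcal K_u(\alpha)$, $f\in\mathcal K_u(1)$, $\alpha'=\alpha+1/D\le2$ and $1\le\theta\le e^{2\gamma}$, then $\theta h-(\theta-1)f\in\mathcal K_u(\alpha')$.*

*Proof.* (a) Changing one coordinate changes $\log A_u$ by at most $\lambda$ and $\log(A_ug)$ by at most $2\lambda$. So $\log g$ oscillates by at most $3\lambda b$, while $g$ has mean one.

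(b) Up to a constant, $A_uf_{\mathcal A}$ is a partial sum of the terms defining $A_u$. Changing $s_i$ changes each term by a factor of at most $e^{\lambda_{u,i}}$.

(c) The norm bound follows from (a) and (b) for the event $O_u=o$. Let $\psi^{(u)}$ be the sum of the potentials that meet $I_u$ but no $I_c$. Then
$$P(o)A_u(s)\Gamma_o((g_c))(s)=\sum_z e^{\psi^{(u)}(s,z)}\prod_c(A_cg_c)\big((s,z)_{S_c}\big),$$
where $z$ ranges over configurations of $B_u\setminus S_u$ consistent with $o$. Each potential counted in $\lambda_{u,i}$ belongs to $\psi^{(u)}$ or to exactly one child. Changing $s_i$ therefore changes each term by a factor of at most $e^{\alpha\lambda_{u,i}}$.

(d) We have $\theta-1\le4\gamma=1/(3\kappa^3D)$. The combination has mean one and is positive by (a). Put $a=\lambda_{u,i}$, $\bar h=A_uh$ and $\bar f=A_uf$. For $s,s'$ differing only at $i$,
$$e^{\alpha'a}\bar h(s')-\bar h(s)\ge(e^{\alpha'a}-e^{\alpha a})\bar h(s')\ge\frac aD\,\bar h(s'),$$
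$$e^{\alpha'a}\bar f(s')-\bar f(s)\le(e^{2a}-e^{-a})\bar f(s')\le3a\kappa^3\,\bar h(s').$$
Hence $\theta$ times the first left side is at least $\theta-1$ times the second. This is the required inequality. ∎

Define
$$L_u=\frac{P(y_u)}{P(o_u)\prod_cP(m_c)},\qquad L_u^*=\frac{P(x_u)}{P(o_u)\prod_cP(x_c)},\qquad Q_u^\otimes=P(o_u)\prod_cQ_c.$$
The $X_c$ are independent given $Z_{B_u}$. So $L_u=\mathbb E[\prod_cf_{m_c}(Z_{S_c})\mid o_u]$, and likewise for $L_u^*$. Consequently
$$\kappa^{-2}\le L_u,\,L_u^*\le\kappa^2,\qquad Q_u=L_uQ_u^\otimes. \tag{3}$$
Similarly, for any observation $z$ of variables outside $I_u$,
$$\frac{P(x_u,z)}{P(x_u)P(z)}=\mathbb E[f_{x_u}(Z_{S_u})\mid z]\in[1/\kappa,\kappa]. \tag{4}$$

### A.2 Proof of Theorem 1

In this subsection, conditional expectations of functions of $x_u$ are taken under $Q_u$. The norm $\|\cdot\|$ is that of $L^2(Q_u)$, applied to $|g(x_u)|$ when $g(x_u)$ is a function of $s$.

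**An orthogonal decomposition.** We construct mutually orthogonal projections $\Pi_T$ on $L^2(Q_u)$, indexed by windows at $u$. They commute with multiplication by functions of $m_u$ and satisfy
$$\sum_{T'\subseteq T}\Pi_{T'}=\mathbb E[\,\cdot\mid m_u,y_T]. \tag{5}$$

Assume this has been done at the children. For $T=\{u\}\cup\bigcup_cT_c$, let $\Pi'_T=\bigotimes_c\Pi_{T_c}$, acting with $o_u$ fixed. These are mutually orthogonal projections for $Q_u^\otimes$, and they commute with multiplication by functions of $y_u$. Since $L_u$ is such a function, they are also orthogonal projections for $Q_u$. For nonempty $T$, their sum over nonempty $T'\subseteq T$ is $\mathbb E[\,\cdot\mid y_T]$. Now set
$$\Pi_\emptyset=\mathbb E[\,\cdot\mid m_u],\qquad\Pi_{\{u\}}=\Pi'_{\{u\}}-\Pi_\emptyset,$$
and $\Pi_T=\Pi'_T$ otherwise. This proves (5). The full window determines $x_u$, so the projections sum to the identity.

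For $1\le\theta\le e^{2\gamma}$, let $\Theta_u=\sum_T\theta^{|T|}\Pi_T$. By construction,
$$\Theta_u=\big(\theta\,\mathrm{Id}-(\theta-1)\Pi_\emptyset\big)\bigotimes_c\Theta_c. \tag{6}$$

**Amplified messages.** Put $g_u(x_u)(s)=P(x_u\mid s)/Q_u(x_u)$. Then
$$\langle g_u\rangle=R_u,\qquad g_u=\Gamma_{o_u}((g_c))/L_u,\qquad\Pi_\emptyset g_u=f_{m_u}.$$
Let $\tilde g_u=\Theta_ug_u$. The operator $\bigotimes_c\Theta_c$ commutes with $1/L_u$ and preserves conditional expectations given $y_u$. Thus (6) gives
$$\tilde g_u=\theta h-(\theta-1)f_{m_u},\qquad\text{where } h=\Gamma_{o_u}((\tilde g_c))/L_u. \tag{7}$$
Define
$$a_u(\theta)=\|\Theta_u(R_u-1)\|=\theta\,\|\langle h\rangle-1\|.$$
Note that $a_u(1)=r_u$. For $u$ of height $\ell<D$, let $d_u(\theta)$ be the $L^2(Q_u)$ norm of the distance, in $|\cdot|$, from $\tilde g_u(x_u)$ to $\mathcal K_u(1+(\ell+1)/D)$.

We claim that whenever every child has $d_c(\theta)\le1$,
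$$a_u(\theta)\le10\kappa^6, \tag{8}$$
and, if also $\ell<D$,
$$d_u(\theta)\le\kappa\,a_u(\theta)+8\kappa^6\sum_cd_c(\theta). \tag{9}$$

To prove this, choose nearest points $g_c^*(x_c)$ in the children's sets, and put $h^\circ=\Gamma_{o_u}((g_c^*))/L_u$. We have $|g_c^*|\le\kappa$ and $\|\tilde g_c\|\le2\kappa$. The children are independent under $Q_u^\otimes$, and passing to $Q_u$ costs a factor $\kappa$ by (3). Lemma 7(c) therefore gives
$$\|h\|\le4\kappa^6,\qquad\|h-h^\circ\|\le2\kappa^5\sum_cd_c(\theta).$$
Since $\theta\le2$, the first bound proves (8).

By Lemma 7(c), $h^*=h^\circ/\langle h^\circ\rangle$ lies in $\mathcal K_u(1+\ell/D)$. Moreover,
$$|h^\circ-h^*|\le\kappa|\langle h^\circ\rangle-1|\le\kappa|\langle h\rangle-1|+\kappa|h-h^\circ|.$$
Lemma 7(d) and (7) give $d_u(\theta)\le\theta\|h-h^*\|$. Combining these estimates proves (9).

**Giving up some amplification at each level.** Put
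$$\theta_t=e^{\gamma(2-t/D)}\quad(0\le t\le D),\qquad\beta=\frac1{32\kappa^6}.$$
We prove by induction on the height $\ell$ that every $u$ strictly below $v$ satisfies
$$d_u(\theta_t)\le\beta^{t-\ell}\qquad\text{for all integers }\ell<t\le D. \tag{10}$$

The children, if any, satisfy $d_c(\theta_\ell)\le\beta$. So $a_u(\theta_\ell)\le10\kappa^6$ by (8). The function
$$a_u(\theta)^2=\sum_T\theta^{2|T|}\|\Pi_T(R_u-1)\|^2$$
is log-convex in $\log\theta$. Interpolate between $\theta=1$ and $\theta=\theta_\ell$. The weight on the first endpoint is $(t-\ell)/(2D-\ell)\ge(t-\ell)/(2D)$. Hence
$$a_u(\theta_t)\le10\kappa^6\eta^{(t-\ell)/(2D)}=10\kappa^6\Big(\frac\beta{20\kappa^7}\Big)^{t-\ell}.$$
By (9),
$$d_u(\theta_t)\le\tfrac12\beta^{t-\ell}+16\kappa^6\beta^{t-\ell+1}=\beta^{t-\ell},$$
which proves (10).

**Truncation.** Apply (10) at the children of $v$ with $t=D$. Then (8) gives $a_v(e^\gamma)\le10\kappa^6$. By orthogonality,
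$$\Big\|R_v-\sum_{|T|\le j}\Pi_TR_v\Big\|\le10\kappa^6e^{-\gamma j}.$$
Möbius inversion of (5) gives
$$\Pi_T=\sum_{J\subseteq\partial T}(-1)^{|J|}\,\mathbb E[\,\cdot\mid y_{T\setminus J}].$$
Finally, $Q_v\,\mathbb E[R_v\mid y_T]=Q_T$, and the $L^1(Q_v)$ norm is at most the $L^2(Q_v)$ norm. This proves (2). ∎

### A.3 Proof of Theorem 2

We show inductively that, after node $v$ is processed:

- $\|\widehat P_v-P_v\|_1\le\tau^2$;
- the new message system has at most $M$ values per message;
- $r_u\le\min(\eta,\varepsilon/2)$ throughout the subtree, including at $v$.

We assume that all sampling estimates succeed and bound their cost at the end.

**Window estimation.** Theorem 1 applies to the joined systems of the children. The truncation error is at most $\tau^2/2$. Under $Q_T$, each $m_u$ has its true marginal. Replacing the factors of $Q_T$ one at a time therefore gives
$$\|\widehat Q_T-Q_T\|_1\le\|\widehat P(y_T)-P(y_T)\|_1+2\sum_{u\notin T}\|\widehat P(y_u)-P(y_u)\|_1. \tag{11}$$
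For an unseen message $m$, any conditional distribution on $\phi_u^{-1}(m)$ may be used. The tables have at most $V^j$ entries. Estimating each $Q_T$ to within $\tau^2/(2\cdot8^j)$ proves the first claim.

**Estimating distances.** For configurations $x,x'$ of $X_u$ and $z$ of $X_{v\setminus u}$, put
$$\omega(x,x',z)=\frac{P(z\mid x)}{P(z\mid x')}=\frac{P_v(x,z)P_u(x')}{P_u(x)P_v(x',z)}.$$
By (4), $\omega\le\kappa^2$. Direct summation gives
$$\Delta(a,a')=\mathbb E_{(x',z)\sim P_v}\Big|\mathbb E_{x\sim P(\cdot\mid a)}\,\omega-\mathbb E_{x\sim P(\cdot\mid a')}\,\omega\Big|. \tag{12}$$
Define $\widehat\omega$ by substituting $\widehat P_v,\widehat P_u$ and clipping to $[0,\kappa^2]$, with value zero if a denominator vanishes.

By Markov's inequality, each of $\widehat P_v,\widehat P_u$ has relative error at most $\tau$ outside a set of true probability at most $\tau$. A heavy value has probability at least $\rho/V$. By (4), the pair $(x,z)$ in (12) has density at most $\kappa V/\rho$ relative to $P_v$. Thus all four estimates in $\widehat\omega$ have relative error at most $\tau$, except with probability $4\kappa V\tau/\rho$. It follows that
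$$\mathbb E|\widehat\omega-\omega|\le8\kappa^2\tau+4\kappa^3V\tau/\rho\le\rho/4.$$
Substitution changes (12) by at most $\rho/2$. Nested sample averages estimate the substituted expression to within another $\rho/2$. We sample $P(\cdot\mid a)$ by rejection from the data.

**Number of messages.** The variables $X_u$ and $X_{v\setminus u}$ are independent given $Z_{S_u}$. Hence
$$\Delta(a,a')\le\|P(Z_{S_u}\mid a)-P(Z_{S_u}\mid a')\|_1. \tag{13}$$
The centers thus give $\rho$-separated points in the unit $\ell_1$ ball of dimension at most $q^b$. A volume bound gives at most $(3/\rho)^{q^b}$ centers. This proves the second claim.

**Sufficiency of the messages.** Let
$$e_u=\mathbb E\,\|P(X_{v\setminus u}\mid X_u)-P(X_{v\setminus u}\mid m_u)\|_1.$$
Equivalently, redrawing $X_u$ from $P(\cdot\mid m_u)$ changes $P_v$ by $e_u$ in $\ell_1$.

Redraw all children of $u$ in this way. Markov kernels contract $\ell_1$, so the resulting law
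$$P'(x_u,z)=P(y_u,z)\prod_cP(x_c\mid m_c)$$
is within $\sum_ce_c$ of $P_v$. Since $P'(x_u,z)=P'(x_u)P(z\mid y_u)$, we obtain
$$\|P(x_u,z)-P(x_u)P(z\mid y_u)\|_1\le2\sum_ce_c.$$
Each heavy class has $\Delta$-diameter at most $6\rho$. The extra class has probability at most $3\rho$. Therefore
$$e_u\le2\sum_ce_c+12\rho,$$
and so $e_u\le4^{D+1}\rho$ for every $u$ strictly below $v$.

Put $\xi=4^{D+2}\rho$. Marginalizing the bound on $\|P'-P_v\|_1$ gives, for every $u$ in the subtree including $v$,
$$\sum_{x_u}P(o_u)\prod_cP(x_c)\,|L_u^*-L_u|\le\xi. \tag{14}$$

**Error of the fit.** Write $\pi=\prod_cR_c$. If each $r_c\le1$, independence gives $\|\pi-1\|_{L^2(Q_u^\otimes)}\le\sum_cr_c$. Decompose
$$R_u-1=\frac{L_u^*}{L_u}(\pi-1)+\Big(\frac{L_u^*}{L_u}-1\Big)(1-\sqrt\pi)+\Big(\frac{L_u^*}{L_u}-1\Big)\sqrt\pi.$$
The first two terms are each at most $\kappa^4|\pi-1|$ in absolute value. By (3) and (14), the last has $L^2(Q_u^\otimes)$ norm at most $\kappa^3\sqrt\xi$. Passing to $Q_u$ gives
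$$r_u\le2\kappa^5\sum_cr_c+\kappa^4\sqrt\xi.$$
By induction, a node of height $\ell$ has
$$r_u\le(5\kappa^5)^{\ell+1}\sqrt\xi\le\min(\eta,\varepsilon/2).$$
This proves the third claim.

At the root, the fit is within $\varepsilon/2$ of the truth in $\ell_1$. By (11) with $T=\emptyset$, Step 4 estimates it to within another $\varepsilon/2$.

**Cost.** The parameters satisfy
$$\log\frac1\rho=O\big((\lambda b+1)\log(n/\varepsilon)\big),\qquad\log V=O\Big(q^b\log\frac1\rho\Big),\qquad j=O(\kappa^3D\log V).$$
Also $\kappa$, $2^D$ and $1/\rho$ are at most $V$. The number of estimates, their ranges and their inverse accuracies are all at most $V^{O(j)}$. By Hoeffding's inequality and a union bound, $V^{O(j)}$ samples and operations suffice for overall success probability $0.99$. This is the stated bound. ∎

### A.4 Proof of Theorem 3

By Cauchy's estimate, the log density is $\lambda/2$-Lipschitz in each coordinate. The same holds for every marginal. Divide each observable coordinate into $q=2+\lceil4n\lambda/\varepsilon\rceil$ equal bins. The observable density varies by a factor of at most $e^{\varepsilon/4}$ on each cell. It therefore suffices to learn the bin labels to accuracy $\varepsilon/2$ and sample uniformly within cells.

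The strength is at most $\lambda$. Appendices A.1–A.3 apply to the bin labels, with integrals over the $Z$ variables and approximate nearest points in Appendix A.2. Only the count of centers must change.

For a value $a$ of $y_u$, set $J_a(s)=A_u(s)f_a(s)/A_u(0)$. This is a constant multiple of an integral of exponentials of the potentials, so it is holomorphic on the polydisc. There it satisfies
$$|J_a|\le e^{\lambda b}J_a(0)\le\kappa^2.$$
On the real cube we have $A_u(s)/A_u(0)\ge1/\kappa$. By (13), distinct centers give functions $J_a$ at sup-distance at least $\rho/\kappa$ on that cube.

The Taylor coefficient of $J_a$ with multi-index $\mathbf k$ is at most $\kappa^22^{-|\mathbf k|}$ in absolute value. Keeping degrees below $d$ in each variable causes error at most $\kappa^2b2^{b-d}$. This is at most $\rho/(4\kappa)$ for some $d=O(b+\log(\kappa/\rho))$.

The truncations are $\rho/(2\kappa)$-separated, have norm at most $2\kappa^2$, and lie in dimension at most $d^b$. We may therefore take
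$$M=1+\big\lfloor(1+8\kappa^3/\rho)^{d^b}\big\rfloor.$$
For fixed $w$ and $\lambda$, both $\log V$ and $j$ are then $O(\log^{O(w)}(n/\varepsilon))$. ∎

### A.5 Proof of Theorem 4

Notation in this subsection is independent of Appendices A.1–A.4. Take $W_0\ge2001$, and put $p=2^{-200t}$.

**Restoring layers.** A *bundle* is a vector $\xi\in\{\pm1\}^W$, and $\operatorname{sgn}\xi$ is its majority sign. A bundle is *clean* if at least $9W/10$ coordinates have that sign.

For an absolute constant $d$ and all large $W$, there is an efficiently constructible $d$-regular multigraph on $W$ vertices whose normalized adjacency matrix has norm at most $10^{-5}$ on mean-zero vectors (Alon 2021). Let $\operatorname{Maj}(\xi)$ replace each coordinate by the majority of its neighbors, breaking ties by the first neighbor. This map is odd.

If $\xi$ has mean at least $10^{-3}$, a negative coordinate of $\operatorname{Maj}(\xi)$ requires a neighborhood average at least $10^{-3}$ below that mean. The spectral bound shows that there are at most $W/1000$ such coordinates.

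A *noise layer* flips coordinates independently with probability $p$. Call it *faulty* if it flips more than $W/20$ coordinates. We use two estimates:

- A fault has probability at most $2^Wp^{W/20}\le N^{-9}$.
- Any prescribed set of at most $W/1000$ coordinates is exactly the flipped set with probability at least $p^{W/1000}(1-p)^W\ge N^{-1/4}$.

Let $K$ be the kernel that applies $\operatorname{Maj}$ and then a noise layer. If the mean of $\xi$ has absolute value at least $10^{-3}$, a step of $K$ without a fault produces a clean bundle of the same sign. Put $\nu=K^N(\mathbf 1,\cdot)$ and $\zeta=N^{-7}$.

**Lemma 8.**

*(a) From any bundle, $N$ steps produce a clean bundle except with probability $2N^{-8}$.*

*(b) From any clean positive bundle, the law after $N$ steps is within total variation $3N^{-8}$ of $\nu$.*

*(c) Let $a=K^N\operatorname{sgn}$. For every odd function $F$ of a bundle,*
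$$\|K^{2N}F-\nu(F)\,a\|_\infty\le\zeta\|F\|_\infty.$$

*Proof.* (a) In one step, flipping at most $\lceil W/2000\rceil\le W/1000$ minority coordinates makes the absolute mean at least $10^{-3}$. In the next step, flipping exactly the wrong coordinates reaches $\pm\mathbf1$. Thus any two steps reach $\pm\mathbf 1$ with probability at least $N^{-1/2}$. Afterwards the bundle stays clean until a fault. The failure probability is at most
$$(1-N^{-1/2})^{N/2}+N^{-8}\le2N^{-8}.$$

(b) Run the chain from the given bundle and the chain from $\mathbf1$ independently until they meet. While both are clean and positive, both jump to $\mathbf 1$ with probability at least $N^{-1/2}$ per step. They fail to meet with probability at most $(1-N^{-1/2})^N+2N^{-8}\le3N^{-8}$.

(c) Let $\|F\|_\infty\le1$. By (b) and symmetry,
$$|K^NF(\xi)-\nu(F)\operatorname{sgn}\xi|\le6N^{-8}$$
for clean $\xi$. For other $\xi$ the left side is at most $2$. Applying (a) to the first $N$ steps gives total error at most $10N^{-8}\le\zeta$. ∎

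Under $\nu$, the bundle is clean and positive with probability at least $1-N^{-8}$. Fix a coordinate $\iota$ whose $\nu$-mean is at least $3/4$.

**The models.** Define a Bayesian network $P_s$ as follows.

1. For each $i\le N$, apply $2N$ steps of $K$ to an independent uniform bundle. Call the result $U_i$.
2. Let $H_0$ be a noise layer applied to $\mathbf 1$.
3. To obtain $H_i$, apply a noise layer to the coordinatewise product $H_{i-1}\odot U_i^{s_i}$, followed by $2N$ steps of $K$.
4. Let $Y$ be coordinate $\iota$ of $H_N$, flipped with probability $1/4$.

Only $U=(U_1,\dots,U_N)$ and $Y$ are observable. We include the edges from $U_i$ whether or not $s_i=1$, so the graph does not depend on $s$.

There are $O(N^2W)\le N^3$ variables. Each bundle has at most two parent bundles and feeds at most one other bundle. Taking each bundle with its parents as a bag gives treewidth below $3W$. The moral graph has degree $O(d^2)$. Each variable occurs in at most $d+1$ tables, with entries in $[p,1-p]$. Hence the strength is $O(t)$.

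Write $U_i=x_iE_i$ with $x_i=\operatorname{sgn}U_i$. All kernels commute with a global sign change. Therefore $x$ is uniform and independent of $E=(E_i)$, the law of $E$ does not depend on $s$, and
$$\mathbb E_s[Y\mid U]=\chi_s(x)\,b_E(s),\qquad\text{where } b_E(s)=\mathbb E_s[Y\mid U=E]. \tag{15}$$

**Recovering the secret.** By Lemma 8(a), all $E_i$ are clean except with probability $2N^{-7}$. Fix such an $E$, and condition on $U=E$.

The product of two clean positive bundles, followed by a noise layer without a fault, has mean at least $1/2$. The chain has at most $3N^2$ noise layers. So the bundle $N$ steps before $H_N$ is clean and positive except with probability $3N^{-7}$. Lemma 8(b) and the choice of $\iota$ give $b_E(s)\ge1/3$.

Suppose a predictor of $Y$ given $U$ has average error at most $1/100$. Its conditional mean has average error at most $1/50$. By (15), the sign of that mean equals $\chi_s(x)$ except with probability
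$$3/50+2N^{-7}<0.07.$$
We can generate $U$ for any chosen $x$. Comparing predictions at a uniform $x$ and at $x$ with coordinate $i$ flipped reveals $s_i$ with probability at least $0.86$. Repetition recovers $s$, which proves part 2.

**Expanding the dependence on the secret.** For part 1 we must simulate the factor $b_E(s)$ for every $E$, including those that are not clean. Fix $E$, and write
$$b_E(s)=\tfrac12\,\pi_0M_1(s_1)\cdots M_N(s_N)F_0.$$
Here $\pi_0$ is the law of $H_0$, $M_i(s_i)$ is the kernel from $H_{i-1}$ to $H_i$, and $F_0(\xi)=\xi_\iota$. By Lemma 8(c), on odd functions,
$$M_i(s_i)F=\nu(F)\,a_{i,s_i}+\mathrm{Err}_i(s_i)F.$$
The function $a_{i,s_i}$ is odd and bounded by one. The error operator preserves oddness and has sup-norm operator bound $\zeta$.

Expand the product according to the set $J$ of positions that use the error operator. Each rank-one operator splits the product. The term indexed by $J$ therefore factors into scalar functions of disjoint blocks of $s$. A factor containing $r$ error operators is bounded by $\zeta^r$ and depends on at most $r+1$ bits.

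The absolute Fourier coefficients of such a factor sum to at most $(2\zeta)^r$. For $r=0$, this holds because the sum equals the sup norm for functions of one bit. For $r\ge1$, Cauchy–Schwarz gives the bound $2^{(r+1)/2}\zeta^r\le(2\zeta)^r$.

**Exact simulation.** The Fourier characters in the variable $s$ are the functions $s\mapsto\chi_s(z)$ for $z\in\{\pm1\}^N$. Generate $\sigma\in\{-1,0,1\}$ and $z$ as follows.

1. Put each position in $J$ independently with probability $2\zeta/(1+2\zeta)$.
2. For each factor with $r$ error operators, independently select a character with probability equal to its absolute coefficient divided by $(2\zeta)^r$.
3. If every factor selects a character, let $z$ represent their product and let $\sigma$ be the product of the signs of their coefficients. Otherwise put $\sigma=0$ and $z=\mathbf 1$.
4. Keep $\sigma$ with probability $\frac23(1+2\zeta)^N\le1$, and otherwise replace it by zero.

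A given set $J$ has probability $(2\zeta)^{|J|}/(1+2\zeta)^N$. Summing over $J$ gives, for every $s$,
$$\mathbb E[\sigma\chi_s(z)\mid E]=\tfrac43\,b_E(s). \tag{16}$$

The procedure does not use $s$. All matrices have dimension $2^W\le N$ and rational entries of polynomial bit length. The cost for a given $J$ is at most $4^{|J|}\mathrm{poly}(N)$, and $\mathbb E\,4^{|J|}=O(1)$.

Given a noisy parity example $(x',y')$, sample $E$ and then $(\sigma,z)$. Put $x=x'\odot z$ and $U_i=x_iE_i$. Put $Y=\sigma y'$ if $\sigma\ne0$, and let $Y$ be a fair sign otherwise.

The vector $x$ is uniform and independent of $(E,\sigma,z)$, so $U$ has the correct law. By (16),
$$\mathbb E[Y\mid x,E]=\tfrac34\,\chi_s(x)\,\mathbb E[\sigma\chi_s(z)\mid E]=\chi_s(x)\,b_E(s).$$
This agrees with (15) and proves part 1.

The conversion acts on one example at a time. It therefore turns each statistical query to $P_s$ into a statistical query to noisy parity, which proves the final assertion. ∎
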